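# Strategic Treatment Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Does an evaluator learn less from a trial when the researcher steers the most promising subjects into treatment? I consider trials with fixed arm sizes, a constant additive treatment effect, and logconcave noise around a baseline that is either known or has a logconcave prior. The evaluator knows the assignment rule and faces a monotone decision problem. Call a rule monotone if it keeps the same assignment when the untreated outcomes of the treated subjects rise and those of the controls fall. Among monotone rules, randomization is the least informative, and treating the subjects with the highest untreated outcomes is the most informative. In between, more bias means more information, a property that characterizes logconcavity among positive continuous noise densities. No further tail condition is needed unless the researcher can also discard subjects. With normal noise, that extra freedom can hurt the evaluator. With $n$ subjects per arm, minimax squared error is of order $n^{-2}$ when nobody is discarded and of order $n^{-1}$ when $n$ subjects are. Recovering the first rate then takes an exponentially large presample.

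*Keywords:* Treatment assignment; Randomization; Comparison of experiments; Logconcavity

*JEL codes:* C44, C90, D82, D83

## 1 Introduction

An investigator who wants a new treatment to look good can give it to the patients who would have done well anyway. Di Tillio, Ottaviani, and Sørensen (2018, 2021), henceforth DOS, show that an evaluator who anticipates this may gain from it. In their analysis of controlled trials (2018, Section 4.1), the distribution of untreated outcomes is known. They set the control group aside, view the treatment group as the top of a larger presample, and obtain a gain when the reverse hazard rate of the noise is logconcave. With exponential noise, their theorem says that the treatment group becomes less informative.

But an investigator who moves good patients into one arm also moves them out of the other. Moreover, trials have control groups because the baseline is usually not known. This paper asks what subversion does once both arms are counted. Subject $i$ has untreated outcome $\alpha+\varepsilon_i$, and treatment adds $\theta$. The evaluator cares about $\theta$ and need not know the baseline $\alpha$. The two polar cases are the following:

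- **Randomized Trial.** A lottery decides which $n$ of the $N$ subjects are treated.
- **Subverted Trial.** The $n$ subjects with the highest untreated outcomes are treated.

Take two subjects, exponential noise, and an evaluator who looks at the difference between the two outcomes. Under randomization she sees $\theta+\varepsilon_1-\varepsilon_2$. Under subversion she sees $\theta+|\varepsilon_1-\varepsilon_2|$, which is distributed as $\theta+\varepsilon_1$. The randomized trial is thus the subverted trial plus independent noise. Subversion helps in the very case where sample selection hurts.

Theorem 1 shows that the conclusion holds for all logconcave noise, all arm sizes, and all monotone decision problems, with a baseline that is known or has a logconcave prior. It also ranks intermediate forms of manipulation. An assignment rule is *monotone* if improving the treated subjects and worsening the controls never changes the assignment. Sorting within blocks is monotone, and so is picking the most favorable of several published randomization lists. Every monotone rule known to the evaluator is at least as good for her as randomization. Between two such rules, she prefers the more biased one. For a positive continuous noise density, this last property is equivalent to logconcavity.

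The key step is a formula for the value of a trial. Under a monotone rule, the assignment gives the evaluator an upper bound on the treatment effect: were the effect too large, the treated subjects would have been too weak to be chosen. An envelope argument in this bound shows that her payoff is the mean of a *virtual payoff*, a function of the untreated outcomes in the two arms. This function is the same for all monotone rules. It increases with the treated subjects' untreated outcomes and decreases with those of the controls. Comparing experiments then reduces to comparing biases.

Tail conditions return when the researcher can also discard subjects, keeping the best $n$ and the worst $n$ of a presample of size $k$. For a positive logconcave density whose hazard and reverse hazard rates are both logconcave, such a trial still beats randomization, even with an uncertain baseline (Proposition 4). However, more selection need not be better. For normal noise, Theorem 2 shows that the minimax squared error in estimating $\theta$ is, up to absolute constants,

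$$\left[\frac{n^2}{k-2n+1}+n\log\frac kn\right]^{-1}.$$

The treatment arm alone becomes more accurate as $k$ grows, as DOS prove. For large $n$, the trial as a whole first becomes far less precise.

**Related Literature.** Blackwell and Hodges (1957) design trials to limit selection bias. Di Tillio, Ottaviani, and Sørensen (2017) find that selective assignment can benefit the evaluator in a model with binary noise. The September 2017 version of DOS discusses selective assignment in simple hypothesis testing, and I claim no novelty for the two-subject example above. Di Tillio, Ottaviani, and Sørensen (2026) extend the comparisons in DOS to intermediate order statistics and to blocks of them, again under hazard conditions. There the state shifts every observation. Here it shifts one arm relative to the other, which is why Theorem 1 can do without such conditions.

Goel and DeGroot (1992) compare experiments with truncated outcomes, whereas a monotone rule truncates the noise. Ozturk and MacEachern (2004) show that ranking subjects before randomizing can improve precision, in designs chosen by a benevolent experimenter. Goldberger (1972) finds that assignment on an observed covariate costs precision. In the present paper, the variable used for assignment is hidden from the evaluator.

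The decision problems are those of Karlin and Rubin (1956), Lehmann (1988), and Quah and Strulovici (2009). Monotonicity of rules is a version of Maskin's (1999) condition. The virtual payoff is inspired by Myerson (1981) and rests on the envelope argument of Milgrom and Segal (2002).

## 2 Statistical Setup

The treatment effect $\theta\in\mathbb R$ has an arbitrary prior $\lambda$. An evaluator picks one of the actions $a_1<\dots<a_L$ and receives a $\lambda$-integrable payoff $u(\theta,a)$. Her problem is *monotone*: there are real numbers $\theta_1\le\dots\le\theta_{L-1}$ such that

$$\Delta_\ell(\theta):=u(\theta,a_{\ell+1})-u(\theta,a_\ell)$$

is nonpositive for $\theta\le\theta_\ell$ and nonnegative for $\theta>\theta_\ell$. The words increasing, decreasing, and prefers are used in the weak sense.

**Trials.** Subject $i=1,\dots,N$ has untreated outcome $Z_i=\alpha+\varepsilon_i$. The noise terms are i.i.d. with density $f$ and distribution function $F$. The baseline $\alpha$ is either known or has a logconcave density $\pi$. The variables $\theta$, $\alpha$, and $\varepsilon$ are independent, and $p$ denotes the density of the vector $Z$.

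A set $T$ of $n$ subjects is treated, where $1\le n<N$ is fixed. The evaluator observes $T$ and the outcomes $X=Z+\theta 1_T$, where $1_T$ is the indicator vector of $T$.

**Monotone Rules.** Write $z'\succeq_T z$ if $z'_i\ge z_i$ for all $i\in T$ and $z_i'\le z_i$ for all $i\notin T$. An *assignment rule* is a Borel map $\sigma$ from $\mathbb R^N$ to sets of $n$ subjects. It is *monotone* if

$$\sigma(z)=T\ \text{ and }\ z'\succeq_T z\quad\Longrightarrow\quad\sigma(z')=T.$$

An evaluator who knows $\sigma$ obtains the expected payoff

$$V(\sigma)=\sum_T\int \max_a\int u(\theta,a)\,p(x-\theta1_T)\,\mathbf 1\{\sigma(x-\theta1_T)=T\}\,\lambda(d\theta)\,dx. \tag{1}$$

Constant rules are monotone. By symmetry they all have the same value $V_{\rm rand}$, which is the value of a randomized trial. The rule that treats the $n$ highest coordinates, breaking ties by label, is also monotone. Its value is denoted $V_{\rm sub}$.

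**Bias.** An *upward exchange* replaces a treated subject by a control whose untreated outcome is at least as high. Rule $\sigma'$ is *more biased* than $\sigma$ if, for every $z$, the set $\sigma'(z)$ can be reached from $\sigma(z)$ by zero or more upward exchanges. Such exchanges can only increase the difference between the mean outcomes in the two arms.

## 3 Welfare Impact of Assignment

### 3.1 Simple Hypothesis Testing

Suppose there are two states, $\theta_L$ and $\theta_H=\theta_L+\delta$ with $\delta>0$, and two actions, rejection and acceptance. Let $w_L$ and $w_H$ be the costs of a false positive and a false negative, each multiplied by the prior probability of its state.

Given the data $(T,x)$, put $z=x-\theta_H1_T$. Rejecting costs $w_H\,p(z)\mathbf 1\{\sigma(z)=T\}$. Accepting costs $w_L\,p(z+\delta1_T)\mathbf 1\{\sigma(z+\delta1_T)=T\}$. If $\sigma$ is monotone, the second indicator equals one whenever the first does. The evaluator's minimal expected loss is therefore

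$$\mathcal L(\sigma)=\int\min\bigl\{w_H\,p(z),\ w_L\,p(z+\delta1_{\sigma(z)})\bigr\}\,dz. \tag{2}$$

The rule enters (2) only through the choice of the coordinates to which $\delta$ is added. Adding it to higher coordinates spreads the vector out, and under logconcavity a more spread-out vector is less likely. The argument works even if the evaluator does not know the noise distribution.

**Proposition 1.** *Suppose that $Z_1,\dots,Z_N$ are i.i.d. from an unknown logconcave density, drawn from an arbitrary prior independently of $\theta$. In simple hypothesis testing, the evaluator prefers the more biased of two monotone rules. In particular, she prefers the subverted trial to the randomized trial.*

### 3.2 General Monotone Problems

With many states, comparisons of two states at a time do not suffice, because the data are multidimensional and there is in general no uniformly best test. I therefore look for an analogue of (2).

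Let $\theta(\omega)$ be the $\omega$-quantile of the prior. Define $a_T(x,\omega)$ as the lowest action that maximizes

$$G_a(\omega)=\int_0^\omega u(\theta(s),a)\,p(x-\theta(s)1_T)\,ds. \tag{3}$$

This is what the evaluator would do in a randomized trial if she were also told that the state lies in the bottom fraction $\omega$ of the prior. Her *virtual payoff* is

$$W(z,T)=\int_0^1u\bigl(\theta(\omega),\,a_T(z+\theta(\omega)1_T,\omega)\bigr)\,d\omega. \tag{4}$$

It is the payoff of an evaluator who always receives a tight upper bound on the state but does not realize that the bound is tight.

**Proposition 2.** *Let $f$ be positive and logconcave. Then:*

*(a) $V(\sigma)=E\,W(Z,\sigma(Z))$ for every monotone rule $\sigma$;*

*(b) $W(z',T)\ge W(z,T)$ whenever $z'\succeq_T z$;*

*(c) $W$ is bounded and is unchanged when the subjects are relabeled.*

To see why (b) holds, note that the evaluator in (4) never overestimates the state. Her mistakes are all on the side of caution, so data that flatter the treatment move her toward the right action. By (a), a fully rational evaluator has the same expected payoff.

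**Theorem 1.** *Let $f$ be logconcave, and let the baseline be known or have a logconcave prior. For all $1\le n<N$ and in every monotone decision problem:*

*(i) if $\sigma$ and $\sigma'$ are monotone and $\sigma'$ is more biased than $\sigma$, then $V(\sigma')\ge V(\sigma)$;*

*(ii) every monotone rule satisfies $V_{\rm rand}\le V(\sigma)\le V_{\rm sub}$.*

*Conversely, if $f$ is positive and continuous but not logconcave, then (i) fails in a simple hypothesis testing problem with two subjects and a known baseline.*

Part (i) holds because each upward exchange raises the virtual payoff. The lower bound in (ii) needs a further argument, since a monotone rule may treat weak subjects at some realizations. Given the baseline, however, the event that $T$ is chosen is positively correlated with $W(Z,T)$.

**No Prior on the Baseline.** An evaluator with no information about $\alpha$ may use only the differences between outcomes. Parts (i) and (ii) also hold for her, for rules that are unaffected by adding a common constant to all untreated outcomes.

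## 4 Applications

Under the assumptions of Theorem 1, each practice below is a monotone rule, so the evaluator prefers it to randomization provided she knows the rule. A lottery over monotone rules whose outcome she observes has the average of their values, so (ii) covers such lotteries too.

**Blocked Designs.** The protocol partitions the subjects into blocks and fixes the number treated in each. The researcher treats the best subjects in each block. Merging two blocks, and adding their quotas, makes the rule more biased. By (i), every such relaxation of the protocol benefits the evaluator.

**Rerandomization.** Several randomization lists are drawn and published. The researcher uses the one that maximizes $\sum_{i\in T}z_i$, breaking ties in a fixed order. If $z'\succeq_Tz$, the move from $z$ to $z'$ raises the sum for $T$ by at least as much as the sum for any other list. Hence the rule is monotone.

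**Sequential Enrollment.** Subjects arrive in a known order. Until one arm is full, a subject is treated if her untreated outcome exceeds a cutoff, which may depend on the assignments made so far. A move from $z$ to $z'\succeq_{\sigma(z)}z$ leaves each successive decision unchanged.

**Coarse Prognosis.** The researcher knows only which of several intervals contains each $z_i$. He treats subjects from the highest intervals first and breaks ties by a published priority order.

## 5 Strategic Assignment

Consider a blocked design, possibly with a single block, and a researcher whose payoff increases with the evaluator's action. The timing is as follows:

**Stage 1.** The researcher observes $Z$ and chooses an assignment $T$ that respects the block quotas.

**Stage 2.** The evaluator observes $T$ and $X$, and acts.

**Proposition 3.** *Let $f$ be positive and logconcave. The game has a Bayes Nash equilibrium in which the researcher treats the best subjects in each block. This assignment is a best response at every realization of $Z$ and $\theta$.*

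Across these equilibria, the evaluator does best when there is a single block. She then obtains $V_{\rm sub}$, as much as she could get by dictating any monotone rule.

## 6 Extensions

### 6.1 Assignment from a Presample

Now let the researcher screen $k\ge2n$ subjects, treat the best $n$, use the worst $n$ as controls, and discard the rest. The evaluator knows $k$. For $k>2n$ this is the trial considered by DOS, and for $k=2n$ it is the subverted trial.

Logconcavity of $f$ no longer guarantees a gain. Take $n=1$, $k=3$, exponential noise, and an evaluator who uses the difference $d$ between the two outcomes to test $\theta=0$ against $\theta=\delta$. The noise in the difference has density $2e^{-d}(1-e^{-d})$ on $d>0$, so the likelihood ratio is always below $e^\delta$. Under randomization it equals $e^\delta$ with positive probability. As $w_L/w_H$ rises to $e^\delta$, the value of the data vanishes linearly under randomization and faster under presampling. Close to the limit, the evaluator strictly prefers randomization.

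Conditions on both tails restore the gain. The next result gives a counterpart of the conclusion of DOS for an uncertain baseline. It covers normal and logistic noise.

**Proposition 4.** *Let $f$ be positive and logconcave, and suppose that $f/F$ and $f/(1-F)$ are logconcave. Let the baseline be known or have a logconcave prior. For every $k\ge2n$ and in every monotone decision problem, the evaluator prefers the presampled trial to a randomized trial with $n$ subjects in each arm.*

The payoff need not increase with $k$, however. To measure the effect, let $R(n,k)$ be the minimax mean squared error in estimating $\theta\in\mathbb R$ from the presampled trial.

**Theorem 2.** *Let the noise be standard normal, and let the baseline be either known or an arbitrary unknown number. There is an absolute constant $C$ such that, for all $n\ge1$ and $k\ge2n$,*

$$\frac1C\ \le\ R(n,k)\left[\frac{n^2}{k-2n+1}+n\log\frac kn\right]\ \le\ C.$$

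*The upper bound is attained by the lowest treated outcome minus the highest control outcome, corrected for its mean bias.*

Randomization gives an error of order $1/n$. With $k=2n$ the error is of order $1/n^2$, because the worst treated subject and the best control are adjacent in the ranking and hence nearly identical. Discarded subjects fill the space between them and blur this comparison. At $k=3n$ the error is back to order $1/n$.

The second term in the bracket is the benefit of selecting from thin tails identified by DOS. It restores an error of order $1/n^2$ only when $\log(k/n)$ is at least of order $n$.

### 6.2 Uncertain Subversion

The evaluator must know which rule was used. Take two subjects with normal noise and an evaluator who uses the difference between their outcomes. Suppose the trial is subverted with probability one half and randomized otherwise, and she is not told which. Compared with randomization, the density $q$ of the noise in the difference is multiplied by $1/2$ on the negative half-line and by $3/2$ on the positive one. Call the result $\tilde q$.

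In testing $\theta=0$ against $\theta=\delta$, the value of the data relative to always accepting is

$$\int\bigl[w_L\tilde q(d)-w_H\tilde q(d-\delta)\bigr]^+dd.$$

For $w_H/w_L$ large, the integrand vanishes on $d\ge0$, both for $\tilde q$ and for $q$. On $d<0$ it is half what it is for $q$. Uncertain subversion thus halves the value of the trial to an evaluator who strongly favors acceptance.

## 7 Conclusion

The welfare effect of choosing which subjects to study depends on the tails of the noise distribution. The effect of choosing which of them to treat is simpler. With logconcave noise and a known monotone rule, it is never negative, and it grows with the bias. Within this model and this class of rules, the case for randomization rests on the evaluator's uncertainty about the rule.

I have assumed a constant treatment effect and an assignment that depends only on untreated outcomes and public information. Heterogeneous effects and privately observed noisy forecasts are not covered, because the assignment then need not give a sharp upper bound on the effect.

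## A Proofs

**Proof of Proposition 1.** Formula (2) holds for any density $p$. If $g$ is logconcave and $z_i\ge z_j$, then

$$g(z_i+\delta)\,g(z_j)\le g(z_j+\delta)\,g(z_i),$$

because $z_j+\delta$ and $z_i$ lie between $z_j$ and $z_i+\delta$ and have the same sum. Multiply by the factors for the other subjects and average over $g$. This shows that an upward exchange lowers $p(z+\delta1_T)$, and hence the integrand in (2). The subverted rule is more biased than every constant rule. □

**Lemma 1.** *Let $f$ be positive and logconcave. If $x'\succeq_Tx$, then $p(x'-\theta1_T)/p(x-\theta1_T)$ is increasing in $\theta$.*

*Proof.* Let $g_1(\beta)=\prod_{i\in T}f(x_i-\beta)$ and $g_0(\beta)=\prod_{i\notin T}f(x_i-\beta)$. Both are logconcave. Raising the treated coordinates multiplies $g_1$ by an increasing function of $\beta$. Lowering the control coordinates multiplies $g_0$ by a decreasing function. If $\alpha$ is known, then $p(x-\theta1_T)=g_1(\alpha+\theta)g_0(\alpha)$ and the claim follows. Otherwise,

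$$p(x-\theta1_T)=\int g_1(\beta)\,g_0(\beta-\theta)\,\pi(\beta-\theta)\,d\beta=\int g_1(\alpha+\theta)\,g_0(\alpha)\,\pi(\alpha)\,d\alpha.$$

Make the two changes one after the other. For the first, the ratio is the mean of an increasing function under the density proportional to the first integrand. That density rises with $\theta$ in the likelihood ratio order, since $g_0\pi$ is logconcave. For the second, the ratio is the mean of a decreasing function under the density proportional to the second integrand. That density falls with $\theta$, since $g_1$ is logconcave. Both ratios therefore increase with $\theta$. □

The next lemma is in the spirit of Quah and Strulovici (2009).

**Lemma 2.** *Let $f$ be positive and logconcave. For $s\ge\omega$, the payoff $u(\theta(s),\cdot)$ is increasing on the actions up to $a_T(x,\omega)$. Moreover, $a_T(x,\omega)$ is increasing in $\omega$, and increasing in $x$ for the order $\succeq_T$.*

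*Proof.* Let $a_T(x,\omega)=a_m$. There is nothing to prove if $m=1$. Otherwise $a_m$ strictly beats every lower action in (3), so $\Delta_{m-1}(\theta(s'))>0$ for some $s'<\omega$. Hence $\theta(s)>\theta_{m-1}$ for $s\ge\omega$, and $\Delta_\ell(\theta(s))\ge0$ for all $\ell<m$. This is the first claim. It implies that $a_m$ still strictly beats every lower action when $\omega$ rises.

Now let $x'\succeq_Tx$, and let $h(\theta)>0$ be the increasing ratio in Lemma 1. Put

$$c_\ell=\int_0^\omega\Delta_\ell(\theta(s))\,p(x-\theta(s)1_T)\,ds,$$

and define $c'_\ell$ in the same way at $x'$. Since $\Delta_\ell(\theta)\,[h(\theta)-h(\theta_\ell)]\ge0$, we have $c_\ell'\ge h(\theta_\ell)c_\ell$. The sums $S_r=\sum_{\ell=r}^{m-1}c_\ell$ are positive for all $r<m$. Summing by parts,

$$\sum_{\ell=r}^{m-1}c'_\ell\ \ge\ h(\theta_r)S_r+\sum_{\ell=r+1}^{m-1}\bigl[h(\theta_\ell)-h(\theta_{\ell-1})\bigr]S_\ell\ >\ 0.$$

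So $a_m$ strictly beats every lower action at $x'$ as well. □

**Proof of Proposition 2.** (a) Fix $T$ and $x$, and let $H=\max_aG_a$. Since $p$ is bounded, the functions $G_a$ and $H$ are absolutely continuous, and $H(0)=0$. At almost every $\omega$ they are all differentiable, with $G_a'$ equal to the integrand in (3). For $a=a_T(x,\omega)$, the nonnegative function $H-G_a$ vanishes at $\omega$. Hence, almost everywhere,

$$H'(\omega)=u\bigl(\theta(\omega),a_T(x,\omega)\bigr)\,p(x-\theta(\omega)1_T).$$

Because $\sigma$ is monotone, the set of $\omega$ with $\sigma(x-\theta(\omega)1_T)=T$ is an initial segment of $(0,1)$, possibly empty. Let $\bar\omega$ be its length. The maximum in (1) equals

$$H(\bar\omega)=\int_0^1\mathbf 1\{\sigma(x-\theta(\omega)1_T)=T\}\;u\bigl(\theta(\omega),a_T(x,\omega)\bigr)\,p(x-\theta(\omega)1_T)\,d\omega.$$

Integrate over $x$, apply Fubini's theorem, and substitute $z=x-\theta(\omega)1_T$. Summing over $T$ gives

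$$V(\sigma)=\sum_T\int\mathbf 1\{\sigma(z)=T\}\,W(z,T)\,p(z)\,dz.$$

(b) By Lemma 2, moving from $z$ to $z'$ raises the action in (4) for every $\omega$. The same lemma says that $u(\theta(\omega),\cdot)$ is increasing up to the new action.

(c) The density $p$ is symmetric, and $|W|\le\int\max_a|u|\,d\lambda$. □

**Proof of Theorem 1.** Suppose first that $f$ is positive. By Proposition 2(c), an upward exchange has the same effect on $W$ as keeping $T$ fixed and transposing the two untreated outcomes. The transposition raises a treated coordinate and lowers a control coordinate, so it raises $W$. With Proposition 2(a), this proves (i) and the upper bound in (ii).

For the lower bound, I use Harris's (1960) inequality: bounded coordinatewise increasing functions of independent real random variables have nonnegative covariance. Fix $T$ and condition on $\alpha$. The variables $Z_i$ for $i\in T$ and $-Z_i$ for $i\notin T$ are independent, and both $W(Z,T)$ and $\mathbf 1\{\sigma(Z)=T\}$ increase in them. Therefore

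$$E\bigl[W(Z,T)\,\mathbf 1\{\sigma(Z)=T\}\mid\alpha\bigr]\ \ge\ E[W(Z,T)\mid\alpha]\,\Pr(\sigma(Z)=T\mid\alpha).$$

By symmetry, $E[W(Z,T)\mid\alpha]$ does not depend on $T$. Sum over $T$ and average over $\alpha$ to get $V(\sigma)\ge E\,W(Z,T)=V_{\rm rand}$.

For a general logconcave $f$, let $f_\eta$ be its convolution with a centered normal density of variance $\eta$. Then $f_\eta$ is positive and logconcave (Prékopa, 1973). Replacing $f$ by $f_\eta$ changes each value by at most $N\|f-f_\eta\|_1\int\max_a|u|\,d\lambda$, which tends to zero with $\eta$.

For an evaluator who uses only differences, give $\alpha$ a centered normal prior with variance $s^2$. The data consist of $T$, the differences, and $X_1$. If the rule is invariant to common shifts, the first two are functions of $(\theta,\varepsilon)$. Given $(\theta,\varepsilon)$, the total variation distance between the law of $X_1$ and the prior of $\alpha$ tends to zero as $s\to\infty$. By dominated convergence, each value converges to the value based on $T$ and the differences alone.

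For the converse, let $N=2$, $n=1$, and $\alpha=0$. If $f(z+\delta)/f(z)$ were decreasing in $z$ for every $\delta>0$, then $\log f$ would be midpoint concave, hence concave. So there are $y_1>y_2$ and $\delta>0$ such that

$$z_1>z_2\quad\text{and}\quad f(z_1+\delta)f(z_2)>f(z_2+\delta)f(z_1) \tag{5}$$

for all $z$ in a compact neighborhood $O$ of $(y_1,y_2)$. Let $\sigma$ treat subject 1 if and only if $z_2\le z_1-y_1+y_2$. Let $\sigma'$ do so if and only if

$$z_2\le z_1-y_1+y_2+(\eta-|z_1-y_1|)^+.$$

Both right-hand sides increase with $z_1$, so both rules are monotone. For small $\eta>0$ they differ only on a subset of $O$ of positive measure, where $\sigma'$ treats subject 1 and $\sigma$ treats subject 2. Thus $\sigma'$ is more biased. For $w_H/w_L$ large, the minimum in (2) equals its second term throughout $O$ under either rule. Then (5) gives $\mathcal L(\sigma')>\mathcal L(\sigma)$. □

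**Proof of Proposition 3.** Let $\gamma_T(x)$ be the minimum of $x_i-x_j$ over treated subjects $i$ and controls $j$ in the same block, or $+\infty$ if there are no such pairs. Apart from ties, which have probability zero, sorting within blocks selects $T$ at $x-\theta1_T$ exactly when $\theta\le\gamma_T(x)$. So the strategy

$$(T,x)\mapsto a_T\bigl(x,\ \lambda((-\infty,\gamma_T(x)])\bigr)$$

is a best response for the evaluator. It is invariant to relabeling within blocks. It is increasing in $x$ for $\succeq_T$, by Lemma 2 and because $\gamma_T$ is increasing.

Any feasible assignment can be turned into the sorted one by upward exchanges within blocks. After relabeling, each exchange raises the outcome vector in the order $\succeq_T$, whatever $Z$ and $\theta$ are. Hence it raises the evaluator's action. □

**Proof of Proposition 4.** Let $\xi$ list the treated noise terms in decreasing order and the control noise terms in increasing order. Write $b$ for the bottom of the treatment arm, $t$ for the top of the control arm, and $j=k-2n$. Consider three laws $P_0,P_1,P_2$ for $\xi$, with densities proportional to $\prod_if(\xi_i)$ times, respectively,

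$$(F(b)-F(t))^j\,\mathbf 1\{b>t\},\qquad F(b)^j(1-F(t))^{k-n},\qquad 1. \tag{6}$$

The first is the presampled trial and the last is the randomized trial. Under $P_1$ the arms are independent, and consist of the top $n$ of $k-n$ draws and the bottom $n$ of $k$ draws.

Call a map $\Psi$ *expanding* if $\Psi(\xi+d)\succeq_T\Psi(\xi)+d$ whenever $d=s1_T-s'1_{T^c}$ with $s,s'\ge0$.

*Step 1: expanding maps carry $P_0$ to $P_1$ and $P_1$ to $P_2$.* Under $P_0$, given the controls, the treated terms are the top $n$ of $k-n$ draws from $F$ truncated to $(t,\infty)$. Keep the controls, and map each treated $\xi_i$ to the $\xi_i'\le\xi_i$ defined by

$$1-F(\xi_i')=\frac{1-F(\xi_i)}{1-F(t)}.$$

This yields $P_1$. The image falls with $t$. Its derivative in $\xi_i$ is the ratio of the hazard rates at $\xi_i$ and $\xi'_i$, which is at least one because $f$ is logconcave. So the map is expanding.

The second map is the one used by DOS, applied to each arm. For the treated terms, put $y_0=0$, $y_i=-\log F(\xi_i)$, and

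$$-\log F(\xi_i')=y_i'=\sum_{l\le i}v_l\,(y_l-y_{l-1}),\qquad v_l=\frac{k-n-l+1}{n-l+1}\ge1.$$

The spacings $y_l-y_{l-1}$ are independent exponentials with rates $k-n-l+1$, so the image is an ordered sample of size $n$.

Let $\rho(y)$ be the value of $f/F$ at the point where $-\log F=y$, with $\rho(0)=0$. Its derivative is $-(\log(f/F))'$ evaluated at that point, so $\rho$ is concave. Since $y_l'\ge y_l$ for all $l$, comparing the slopes of chords gives

$$\rho(y_l')-\rho(y'_{l-1})\le v_l\,[\rho(y_l)-\rho(y_{l-1})].$$

Under a common shift of the treated terms, the derivative of $\xi_i'$ is $\sum_{l\le i}v_l[\rho(y_l)-\rho(y_{l-1})]/\rho(y_i')$, which is therefore at least one. The controls are handled by reflection, with $k$ in place of $k-n$, using logconcavity of $f/(1-F)$.

*Step 2: each such map $\Psi$, from $P$ to $P'$, makes the evaluator prefer $P$ to $P'$.* Under $P'$ she has an optimal strategy $a'$ that is increasing for $\succeq_T$. Indeed, the proofs of Lemmas 1 and 2 apply with the factors in (6) absorbed into $g_1$ and $g_0$, because $F$ and $1-F$ are logconcave.

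Let $\mathbf e$ be the vector of ones, and write $P$ also for the density. For $c>0$, the ratio $P(\xi+c\mathbf e)/P(\xi)$ is decreasing in each coordinate on the support. For the factors $f$, $F$, and $1-F$, this is logconcavity. For the factor $F(b)-F(t)$, the ratio is the mean of the decreasing function $f(\varepsilon+c)/f(\varepsilon)$ given $t<\varepsilon<b$, which falls with both endpoints.

Fix the data $x$ under $P$, and let $J$ be the interval of states compatible with $x$. Given $\theta\in J$, the posterior density of $\alpha$ is proportional to $\pi(\alpha)P(x-\theta1_T-\alpha\mathbf e)$. By the previous paragraph, it falls with $\theta$ in the likelihood ratio order. The posterior density of $\beta=\alpha+\theta$ is proportional to $\pi(\beta-\theta)P(x+\theta1_{T^c}-\beta\mathbf e)$, and it rises with $\theta$.

Draw an independent uniform variable $U$, and let $\alpha_\theta$ be the $U$-quantile of the posterior of $\alpha$. If the baseline is known, put $\alpha_\theta=\alpha$. In both cases $0\le\alpha_\theta-\alpha_{\theta'}\le\theta'-\theta$ for $\theta<\theta'$ in $J$. Define

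$$\xi_\theta=x-\theta1_T-\alpha_\theta\mathbf e,\qquad x_\theta=x+\Psi(\xi_\theta)-\xi_\theta.$$

In state $\theta$, the pair $(\alpha_\theta,\xi_\theta)$ has the law of $(\alpha,\xi)$, so $x_\theta$ has the law of the data under $P'$. For $\theta<\theta'$, the difference $\xi_\theta-\xi_{\theta'}$ has the form $s1_T-s'1_{T^c}$ with $s,s'\ge0$. Hence $x_\theta\succeq_Tx_{\theta'}$, and $a'(x_\theta)$ is decreasing on $J$.

Let $a^*(\theta)=a_m$ with $m=1+\#\{\ell:\theta_\ell<\theta\}$. This action increases with $\theta$, and $u(\theta,\cdot)$ is single-peaked at it. The action

$$\hat a=\max_{\theta\in J}\ \min\{a'(x_\theta),\,a^*(\theta)\}$$

lies between $a'(x_\theta)$ and $a^*(\theta)$ for every $\theta\in J$. So $u(\theta,\hat a)\ge u(\theta,a'(x_\theta))$ on $J$. Since $\hat a$ depends only on $(x,U)$, taking expectations proves the claim. □

**Proof of Theorem 2.** Keep the notation $b,t,j,P_0$, and write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Put

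$$D=\Phi(b)-\Phi(t),\qquad U=1-\Phi(b),\qquad\Lambda=\log\frac kn,\qquad I=\frac{n^2}{j+1}+n\Lambda.$$

The vector $(U,D,\Phi(t))$ has the Dirichlet distribution with parameters $(n,j+1,n)$. The letter $C$ denotes absolute constants that may change from line to line.

*Lower bound.* We may take the baseline to be known. The derivative of $\log P_0$ in the direction $1_T$ is

$$\psi=-\sum_{i\in T}\xi_i+j\,\frac{\varphi(b)}D.$$

Let $B=E\max\{-\psi,0\}$. The support of $P_0$ is closed under adding positive multiples of $1_T$. Integrating along that direction, the total variation distance between states $0$ and $\delta$ is

$$\int[P_0(\xi)-P_0(\xi+\delta1_T)]^+d\xi\le\delta B.$$

For any estimator, the two mean squared errors therefore sum to at least $\delta^2(1-\delta B)/2$. Taking $\delta=1/(2B)$ gives $R\ge1/(32B^2)$. It remains to show that $B^2\le CI$.

If $j\le1$, then $B\le\sum_{i=1}^kE|\varepsilon_i|\le3n$, which suffices. If $j\ge2$, integrate by parts in the direction $1_T$. The boundary term vanishes, so

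$$B^2\le E\psi^2=n+j\,E\left[\frac{\varphi(b)^2}{D^2}+\frac{b\,\varphi(b)}D\right].$$

The standard normal tail bounds give $\max\{b,\varphi(b)/U\}\le1+\sqrt{2\log(1/U)}$. The expression in square brackets is thus at most

$$\bigl(2+4\log(1/U)\bigr)\bigl(U^2/D^2+U/D\bigr).$$

We have $E[U/D]=n/j$ and $E[U^2/D^2]=n(n+1)/(j(j-1))$. Reweighting the Dirichlet law by $(U/D)^s$, for $s=1,2$, gives $U$ a Beta$(n+s,\,k+1-n-s)$ law. Under that law, $E\log(1/U)=\sum_{i=n+s}^k1/i\le\Lambda$. Hence

$$B^2\le n+(2+4\Lambda)\left(\frac{n(n+1)}{j-1}+n\right)\le C\left(\frac{\Lambda n^2}{j+1}+n\Lambda\right).$$

If $j\le n$, then $\Lambda\le\log3$. If $j>n$, then $n^2/(j+1)\le n$. In both cases $B^2\le CI$.

*Upper bound.* The stated estimator has mean squared error ${\rm Var}(b-t)$, whatever the baseline. The joint density of $(b,t)$ is logconcave, so $b$ and $b-t$ have logconcave densities (Prékopa, 1973). I use the fact that a logconcave density with supremum $M$ has variance at most $1/M^2$ (Bobkov and Chistyakov, 2015).

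Suppose $j>n$, so that $I\le Cn\Lambda$. Let $h$ be the normal hazard rate, and define $b_0\ge0$ by $1-\Phi(b_0)=n/k$. The density of $b$ at $b_0$ is

$$n\,h(b_0)\Pr\bigl({\rm Binomial}(k,n/k)=n\bigr),$$

and by Stirling's formula the probability is at least $1/(C\sqrt n)$. Since $h$ is increasing and $h(x)\ge x$,

$$\Lambda=\log2+\int_0^{b_0}h\le\log 2+h(b_0)^2\le C\,h(b_0)^2.$$

Thus ${\rm Var}(b)\le C/(n\Lambda)$. By symmetry ${\rm Var}(t)={\rm Var}(b)$, so ${\rm Var}(b-t)\le C/I$.

Suppose $j\le n$, so that $I\le Cn^2/(j+1)$. Let $m=(\Phi(b)+\Phi(t))/2$ and $d=ED=(j+1)/(k+1)\le1/2$. Then $Em=1/2$, ${\rm Var}(m)\le1/(4k)$, and ${\rm Var}(D)\le(j+1)/k^2$. By Chebyshev's inequality, with probability at least one half,

$$|m-1/2|\le1/\sqrt k\qquad\text{and}\qquad|D-d|\le2\sqrt{j+1}/k. \tag{7}$$

Now $b-t=\Gamma(m,D)$, where $\Gamma(m,D)=\Phi^{-1}(m+D/2)-\Phi^{-1}(m-D/2)$. For $n$ above an absolute constant, (7) keeps both arguments of $\Phi^{-1}$ in $[1/8,7/8]$. There $|\partial_D\Gamma|\le C$ and $|\partial_m\Gamma|\le CD$. On the event (7), therefore,

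$$|b-t-\Gamma(1/2,d)|\le C\frac{\sqrt{j+1}}k+C\frac d{\sqrt k}\le C\frac{\sqrt{j+1}}n.$$

The density of $b-t$ must then have supremum at least $n/(C\sqrt{j+1})$, which gives ${\rm Var}(b-t)\le C/I$. The finitely many remaining pairs $(n,j)$ with $j\le n$ are absorbed into the constant. □
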